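# Sharp last-iterate bounds for nonlinear rescaling in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Nonlinear Rescaling (NR) multipliers method with scaling parameters $k/\lambda_i$ and exact minimization. For convex problems with a Slater point and a nonempty bounded optimal set, R. Polyak proved that the smallest constraint violation and the smallest duality gap among the first $s$ iterates are $\mathcal O((ks)^{-1/2})$.

We prove that the violation, the gap and the objective error of the $s$-th iterate itself are $o(s^{-1})$. We assume only that the convex problem has a Karush-Kuhn-Tucker pair and that the subproblems have minimizers. The transformation $\psi$ ranges over a class containing the quadratically extrapolated Log-Sigmoid, Chen-Harker-Kanzow-Smale, exponential and modified barrier transformations. If $t\psi'(t)$ is bounded for $t>0$, as in the Log-Sigmoid case, the three errors are $\mathcal O((ks)^{-1})$. The constant depends only on $\psi$ and on the norms of the initial and optimal multipliers, and the order is sharp.

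If the data also have Lipschitz gradients near one solution, the errors decrease linearly for every $k>0$. Under Slater's condition, the $o(s^{-1})$ rate holds for the exponential and modified barrier transformations without extrapolation as well.

**Key words.** nonlinear rescaling – multipliers method – Interior Prox method – Log-Sigmoid transformation – last iterate – rate of convergence

## 1. Introduction

To minimize a convex function $f$ under concave constraints $c_i(x)\ge0$, the NR approach replaces each constraint by the equivalent one $k_i^{-1}\psi(k_ic_i(x))\ge0$, where $\psi$ is concave and increasing and $\psi(0)=0$. With the "dynamic" scaling $k_i=k/\lambda_i$ of P. Tseng and D. Bertsekas [19], the Lagrangian of the new problem is

$$\mathcal L(x,\lambda)=f(x)-k^{-1}\sum_{i=1}^m\lambda_i^2\,\psi\big(kc_i(x)/\lambda_i\big).$$

For fixed $k>0$ and $\lambda^0\in\mathbb R^m_{++}$, the NR multipliers method is

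$$x^{s+1}\in \operatorname{Argmin}_x\mathcal L(x,\lambda^s),\qquad \lambda_i^{s+1}=\lambda_i^s\,\psi'\big(kc_i(x^{s+1})/\lambda_i^s\big).\tag{1}$$

Its progress is measured by the constraint violation and the duality gap estimate

$$v_s=\|(-c(x^s))_+\|,\qquad d_s=\sum_{i=1}^m\lambda_i^s|c_i(x^s)|.\tag{2}$$

A. Ben-Tal and M. Zibulevsky [3] proved optimality of the limit points for methods of this type. A. Auslender, M. Teboulle and S. Ben-Tiba [2] obtained dual convergence and an $\mathcal O((ks)^{-1})$ bound on the *dual value* for kernels with an added quadratic term.

The work closest to ours is that of R. Polyak [14]. Its main result, Theorem 2, treats the Log-Sigmoid (LS) transformation under Slater's condition and boundedness of the optimal set. It gives

$$\min_{l\le s}\|(-c(x^l))_+\|_\infty=\mathcal O\big((ks)^{-1/2}\big),\qquad \min_{l\le s}d_l=\mathcal O\big(\sqrt m\,(ks)^{-1/2}\big).$$

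The same paper extends this to other transformations. It also proves an $o((ks)^{-1})$ rate for the dual value under strict complementarity, and a linear rate for large $k$ under the standard second order conditions. Related methods and further results are in [15], [16], [18].

For the Quadratic Augmented Lagrangian, last-iterate bounds of order $s^{-1}$ follow from the theory of the Quadratic Prox method [4], [6], [17]. An accelerated method with a quadratic penalty attains $s^{-2}$ [8]. For Bregman proximal multipliers methods, [10] gives ergodic bounds, and faster rates under metric subregularity. These results do not cover (1). We know of no earlier $s^{-1}$ bound on the primal errors of its last iterate for general convex problems, even for the kernels of [2].

Our main contribution is such a bound. Theorem 2 below doubles the exponent in [14, Theorem 2] and replaces the best iterate by the last one. It also removes the factor $\sqrt m$, Slater's condition and smoothness of the data. Proposition 1 shows that the new exponent is the best possible for (1).

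The difficulty is that (1) is a prox method whose metric changes at every step. For multipliers near zero this metric need not settle down, so the usual proof that prox steps shorten is not available. We show that the residual nevertheless never grows by more than a factor depending only on $\psi$ (Theorem 1). The proof averages subgradient inequalities over many time scales and uses the positivity of the multipliers. Combining such inequalities through a convolution and testing the result in the frequency domain is an idea from control theory [20], [11].

A second contribution is linear convergence for smooth data and every $k>0$, without second order sufficiency, independence of the gradients or strict complementarity.

Sections 2 and 3 contain the assumptions on the problem and on $\psi$. Section 4 collects the basic dual inequalities, and Sect. 5 proves the key estimate for one multiplier. The main theorem is in Sect. 6. Sharpness and the linear rate are treated in Sect. 7, and transformations without extrapolation in Sect. 8.

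## 2. The problem and basic assumptions

Let $f$ and $-c_1,\dots,-c_m$ be finite convex functions on $\mathbb R^n$, not necessarily differentiable. The problem is

$$(\mathcal P)\qquad f^*=\min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,m\},$$

and $X^*$ is its optimal set. Put $L(x,\lambda)=f(x)-\langle\lambda,c(x)\rangle$ and $d(\lambda)=\inf_xL(x,\lambda)$. Let $L^*$ be the set of maximizers of $d$ on $\mathbb R^m_+$. Norms are Euclidean, and $\rho(y,Y)$ is the distance from $y$ to $Y$. Our assumptions are:

**A.** A Karush-Kuhn-Tucker pair exists, i.e. $X^*\ne\emptyset$, $L^*\neq\emptyset$ and $d=f^*$ on $L^*$.

**B.** The minimum in (1) is attained at every step. Any minimizer may be chosen.

## 3. The class of transformations

Let $\Psi$ be the class of concave functions $\psi\in C^1(\mathbb R)$ with the following properties.

**P1.** $\psi(0)=0$, $\psi'>0$ and $\lim_{t\to\infty}\psi'(t)=0$.

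**P2.** $\psi'(t)=1-\kappa t+\mathcal O(t^2)$ as $t\to0$, for some $\kappa>0$.

**P3.** $0<\liminf_{t\to-\infty}\psi'(t)/|t|\le\limsup_{t\to-\infty}\psi'(t)/|t|<\infty$.

Some statements use one more property:

**P4.** $\sup_{t>0}t\psi'(t)<\infty$.

The transformations named in [14] are

$$2\ln\frac{2}{1+\exp(-t)},\quad t-\sqrt{t^2+4\tau}+2\sqrt\tau\ \ (\tau>0),\quad 1-\exp(-t),$$

$$\ln(1+t),\quad \frac t{1+t},\quad 2(\sqrt{1+t}-1),$$

each continued to the left of a negative point by its second order Taylor polynomial. All six belong to $\Psi$, and the first five satisfy P4. The transformation generated by the logarithmic-quadratic kernel of [2] also satisfies P1–P4. Property P2 asks slightly more at the origin than the $C^2$ smoothness in the abstract setting of [14, Sect. 8].

The assumptions of [14] imply ours. If $X^*\neq\emptyset$, Slater's condition gives A. By P1 and P3, a recession direction of $\mathcal L(\cdot,\lambda)$ is a common recession direction of $f$ and all $-c_i$. Hence B holds when $X^*$ is nonempty and bounded (see [1] and [14, Lemma 3]).

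Replacing $\psi(t)$ by $\kappa\psi(t/\kappa)$ and $k$ by $\kappa k$ leaves (1) unchanged. **In all lemmas and proofs we therefore take $\kappa=1$.** The letter $C$ denotes positive constants that depend only on $\psi$.

**Lemma 1.** *For $\psi\in\Psi$ there is $K\ge1$ with the following property. Let $\lambda>0$, $g\in\mathbb R$ and*

$$\lambda^+=\lambda\psi'(g/\lambda),\quad\delta=\lambda-\lambda^+,\quad\bar\lambda=\max\{\lambda,\lambda^+\},\quad\chi(g,\delta)=\min\{(g-\delta)^2,g\delta\}.$$

*Then*

a) *$g$ and $\delta$ have the same sign, and $|\delta|\le K|g|$;*

b) *$|g|\le K|\delta|$ if $g\le\lambda$, and $\lambda\le K\delta$ if $g\ge\lambda$;*

c) *$\bar\lambda\,|g-\delta|\le Kg\delta$;*

d) *$g\delta\le2\delta^2+\chi(g,\delta)$ and $((\delta-g)_+)^2\le K\chi(g,\delta)$.*

*Proof.* By homogeneity let $\lambda=1$, so that $\delta=p(g)$ with $p=1-\psi'$. The function $p$ is continuous and nondecreasing, and $p(t)=t+\mathcal O(t^2)$ at the origin. Together with P3, this shows that $p(t)/t$ lies between two positive constants for $t\le1$, $t\neq0$. For $t\ge1$ we have $0<p(1)\le p(t)<1$. This gives a) and b).

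For c), consider the ratio $\max\{1,\psi'(t)\}\,|t-p(t)|/(tp(t))$. It is continuous for $t\ne0$. It is bounded near $0$ by P2, near $-\infty$ by P3, and near $+\infty$ because $p(1)\le p<1$ there.

The first part of d) follows from $g\delta=\delta^2+(g-\delta)\delta\le2\delta^2+(g-\delta)^2$. If $g<\delta$, then $g<\lambda$, and a), b) give $(g-\delta)^2\le\max\{g^2,\delta^2\}\le Kg\delta$. This proves the second part. ∎

## 4. The NR multipliers method and the dual problem

Throughout Sects. 4–7 we assume $\psi\in\Psi$, A and B. For $s\ge1$ put

$$g^s=kc(x^s),\quad\delta^s=\lambda^{s-1}-\lambda^s,\quad a_s=\langle g^s,\delta^s\rangle,\quad\Delta_s=k\big(f^*-d(\lambda^s)\big),\quad\varepsilon_s=\|(\delta^s-g^s)_+\|.$$

We call $a_s$ the residual. Lemma 1 applies to each coordinate of each step. In particular,

$$\|\delta^s\|^2\le Ka_s,\qquad\varepsilon_s^2\le Ka_s.\tag{3}$$

**Lemma 2.** *For $l\ge s\ge1$, $u\in\mathbb R^m_+$ and $\lambda^*\in L^*$,*

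$$0\le a_{s+1}\le\Delta_s-\Delta_{s+1},\qquad0\le\Delta_s\le\langle g^s,\lambda^s-\lambda^*\rangle,\tag{4}$$

$$a_{s+1}+\dots+a_l\le\langle g^s,\lambda^s-\lambda^l\rangle,\tag{5}$$

$$\langle g^s,\lambda^s-u\rangle\le Ka_s+\sqrt{Ka_s}\,\|\lambda^s-u\|,\tag{6}$$

$$kv_s\le\sqrt{Ka_s},\qquad kd_s\le Ka_s+\sqrt{Ka_s}\,\|\lambda^s\|,\qquad|f(x^s)-f^*|\le d_s+\Delta_s/k.\tag{7}$$

*Proof.* By the chain rule, $\mathcal L(\cdot,\lambda^{s-1})$ and the convex function $L(\cdot,\lambda^s)$ have the same directional derivatives at $x^s$. Hence $d(\lambda^s)=L(x^s,\lambda^s)$, which gives the last inequality in (7). Since $d(u)\le L(x^s,u)$, we also have

$$k\big(d(u)-d(\lambda^s)\big)\le\langle g^s,\lambda^s-u\rangle.$$

Using this at step $s+1$ with $u=\lambda^s$, and at step $s$ with $u=\lambda^*$, we get (4). The choice $u=\lambda^l$, combined with (4), gives (5).

Now split the coordinates according to Lemma 1b). If $g_i^s\le\lambda_i^{s-1}$, then $(g_i^s)^2\le Kg_i^s\delta_i^s$. Otherwise $g^s_i>0$ and

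$$g_i^s(\lambda_i^s-u_i)\le g_i^s\lambda_i^s\le g_i^s\lambda_i^{s-1}\le Kg_i^s\delta_i^s.$$

The Cauchy-Schwarz inequality on the first group yields (6) and the rest of (7). ∎

## 5. An inequality for a single multiplier

In this section all sequences are scalar and indexed by $\mathbb Z$. The norm and the inner product are those of $\ell^2(\mathbb Z)$.

We use the Hardy-Littlewood maximal inequality [7]: if $(\mathcal My)_r$ is the supremum of the averages of $|y|$ over finite integer intervals containing $r$, then $\|\mathcal My\|\le C\|y\|$ with an absolute constant. The next lemma is a discrete version of a known inequality for nonnegative functions, $\int\mu'^4/\mu^2\le C\int\mu''^2$ (see [12], [13]).

**Lemma 3.** *Let $\mu_r>0$, and let $z_r=\mu_{r+1}-\mu_r$ have finite support. Then*

$$\sum_r\frac{z_r^4}{\max\{\mu_r,\mu_{r+1}\}^2}\le C\sum_r(z_r-z_{r-1})^2.$$

*Proof.* Put $y_r=z_r-z_{r-1}$. Fix $r$ with $z_r\neq0$, and let $M=2(\mathcal My)_r>0$ and $Q=\lfloor|z_r|/M\rfloor$. We have $|z_{r\pm q}-z_r|\le qM$ for all $q\ge0$. If $z_r>0$, then

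$$\mu_{r+1}>\sum_{q=0}^Qz_{r-q}\ge(Q+1)\Big(z_r-\frac{QM}2\Big)\ge\frac{z_r^2}{2M}.$$

If $z_r<0$, the same lower bound holds for $\mu_r>-\sum_{q=0}^Qz_{r+q}$. Thus $z_r^2/\max\{\mu_r,\mu_{r+1}\}\le4(\mathcal My)_r$. It remains to square and sum. ∎

A *path* is a pair of sequences $\lambda_j>0$, $g_j\in\mathbb R$ such that $g$ has finite support and $\lambda_j=\lambda_{j-1}\psi'(g_j/\lambda_{j-1})$ for all $j$. For a path we write

$$\delta_j=\lambda_{j-1}-\lambda_j,\qquad\bar\lambda_j=\max\{\lambda_{j-1},\lambda_j\},\qquad e_j=g_j-\delta_j.$$

For positive integers $\ell$ and $J$ define the forward averages

$$(P_\ell y)_j=\frac1\ell\sum_{q=1}^\ell y_{j+q},\qquad P=\frac1J\sum_{\nu=J+1}^{2J}P_{2^\nu}.$$

The longest window in $P$ has length $\Lambda=4^J$. Put

$$D_\ell=\langle\delta,\delta-P_\ell\delta\rangle=\frac1{2\ell}\sum_{q=1}^\ell\sum_j(\delta_{j+q}-\delta_j)^2,\qquad D=\langle\delta,\delta-P\delta\rangle.\tag{8}$$

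Then $D$ is the mean of the $D_\ell$ over the $J$ window lengths. Since $P_\ell$ and $P$ have norm at most one,

$$\|\delta-P_\ell\delta\|^2\le2D_\ell,\qquad\|\delta-P\delta\|^2\le2D.\tag{9}$$

**Lemma 4.** *There is $J$, depending only on $\psi$, such that every path satisfies*

$$D+\sum_j\chi(g_j,\delta_j)\le C\,\langle g,\delta-P\delta\rangle.\tag{10}$$

*Proof.* Let $J\ge4K$ and $\eta=1/J$. Every window length $\ell$ in $P$ satisfies $\ell\ge2^{J+1}\ge\eta^{-2}$. The constants below do not depend on $J$, which is fixed at the end. Let

$$S=\{j:|\delta_j|>\eta\bar\lambda_j\}$$

be the set of steps with a large relative change, and let $\|\cdot\|_S$ be the norm restricted to $S$.

1) *Steps outside $S$.* We claim that

$$\sum_{j\notin S}e_j^2\le C\eta^2D.\tag{11}$$

For $j\notin S$, Lemma 1c) gives $|e_j|\le K\eta|g_j|$, so $|g_j|\le2|\delta_j|$. A second use of Lemma 1c) gives $|e_j|\le2K\delta_j^2/\bar\lambda_j$. Fix one of the window lengths $\ell$ and put

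$$\Theta_j(t)=\min\{|t|,\ \ell t^2/\lambda_j\}.$$

This function has Lipschitz constant 2. Since $\ell\eta\ge1$, we have $|e_j|\le2K\eta\,\Theta_j(\delta_j)$ for $j\notin S$.

Let $b=P_\ell\delta$, that is, $b_j=(\lambda_j-\lambda_{j+\ell})/\ell$. From $\max\{\lambda_j,\lambda_{j+\ell}\}\le2\max\{\lambda_j,\ell|b_j|\}$ we get

$$\Theta_j(b_j)\le\frac{2\ell b_j^2}{\max\{\lambda_j,\lambda_{j+\ell}\}}.$$

Lemma 3, applied to $\lambda$ along each residue class modulo $\ell$, now yields

$$\sum_j\Theta_j(b_j)^2\le C\sum_j(b_j-b_{j-\ell})^2.$$

The number $b_{j-\ell}$ is the mean of $\delta_j,\dots,\delta_{j-\ell+1}$. Jensen's inequality and (8) therefore give $\sum_j(\delta_j-b_{j-\ell})^2\le2D_\ell$. With (9) this implies $\sum_j(b_j-b_{j-\ell})^2\le8D_\ell$.

By the Lipschitz property and (9), $\sum_j\Theta_j(\delta_j)^2\le CD_\ell$. So the left side of (11) is at most $C\eta^2D_\ell$, and averaging over $\ell$ proves the claim.

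2) *The skew part of $P$ is small.* Let $P^T$ be the adjoint of $P$, and put

$$w=\tfrac12(P-P^T)\delta,\qquad h=\delta-\tfrac12(P+P^T)\delta.$$

We claim that

$$\|w\|^2\le C\eta D,\qquad\|h\|^2\le(1+C\eta)D.\tag{12}$$

The Fourier symbol of $P_\ell$ is $\sigma_\ell(\xi)=\ell^{-1}\sum_{q=1}^\ell\exp(\mathrm iq\xi)$. For $0<|\xi|\le\pi$ it satisfies $|1-\sigma_\ell|\le\ell|\xi|$ and $|\sigma_\ell|\le\pi/(\ell|\xi|)$. Hence both $|\operatorname{Im}\sigma_\ell|$ and $-\operatorname{Re}\sigma_\ell$ are at most $\min\{\ell|\xi|,\pi/(\ell|\xi|)\}$. The sum of these minima over the powers of two $\ell\le\Lambda$ is at most $C\min\{1,\Lambda|\xi|\}$. So the symbol $\sigma$ of $P$ satisfies

$$|\operatorname{Im}\sigma|\le C\eta\min\{1,\Lambda|\xi|\},\qquad0\le1-\operatorname{Re}\sigma\le1+C\eta.$$

We also need a lower bound. If $\Lambda|\xi|\ge2\pi$, then $1-\operatorname{Re}\sigma_\Lambda\ge1/2$. Otherwise $1-\cos q\xi\ge2q^2\xi^2/\pi^2$ for $q\le\Lambda/2$, which gives $1-\operatorname{Re}\sigma_\Lambda\ge\Lambda^2\xi^2/(12\pi^2)$. In both cases

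$$1-\operatorname{Re}\sigma\ge\eta(1-\operatorname{Re}\sigma_\Lambda)\ge C^{-1}\eta\min\{1,\Lambda^2\xi^2\}.$$

Therefore $(\operatorname{Im}\sigma)^2\le C\eta(1-\operatorname{Re}\sigma)$. By Parseval's identity, $D$, $\|w\|^2$ and $\|h\|^2$ are the integrals of $1-\operatorname{Re}\sigma$, $(\operatorname{Im}\sigma)^2$ and $(1-\operatorname{Re}\sigma)^2$, respectively, against $|\hat\delta|^2d\xi/(2\pi)$. This proves (12).

3) *Steps in $S$.* Positivity of $\lambda$ gives, for each window length,

$$(P_\ell\delta)_j=\frac{\lambda_j-\lambda_{j+\ell}}\ell\le\eta^2\bar\lambda_j,\qquad(P_\ell^T\delta)_j=\frac{\lambda_{j-\ell-1}-\lambda_{j-1}}\ell\ge-\eta^2\bar\lambda_j.$$

Since $P\delta=P^T\delta+2w$, it follows that

$$-\eta|\delta_j|-2|w_j|\le(P\delta)_j\le\eta|\delta_j|,\qquad j\in S.\tag{13}$$

The identity $\delta=P\delta+h-w$ now gives $(1-\eta)\|\delta\|_S\le\|h\|+3\|w\|$. By (12) and (13),

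$$\|\delta\|_S^2\le(1+C\sqrt\eta)D,\qquad\|P\delta\|_S\le C\sqrt{\eta D}.\tag{14}$$

4) *Conclusion.* Let $G=\sum_{j\in S}g_j\delta_j$. Writing $g=\delta+e$, we obtain

$$\langle g,\delta-P\delta\rangle=D+G-\|\delta\|_S^2+\sum_{j\notin S}e_j(\delta-P\delta)_j+\sum_{j\in S}\delta_j(P\delta)_j-\sum_{j\in S}g_j(P\delta)_j.$$

By (9), (11) and (14), the first two sums are at most $C\sqrt\eta\,D$ in absolute value. In the last sum, the terms with $g_j<0$ satisfy $|g_j|\le K|\delta_j|$, so they total at most $C\sqrt\eta\,D$. The terms with $g_j>0$ total at most $\eta G$, by (13). Hence

$$\langle g,\delta-P\delta\rangle\ge(1-C\sqrt\eta)D+(1-\eta)G-\|\delta\|_S^2.$$

Since $\eta\le1/4$ and $G\ge\|\delta\|_S^2/K$, we have $(1-\eta)G\ge G/4+\|\delta\|_S^2/(2K)$. One more use of (14) gives

$$\langle g,\delta-P\delta\rangle\ge\frac G4+\Big(\frac1{2K}-C\sqrt\eta\Big)D.$$

Fix $J$ so large that the coefficient of $D$ is at least $1/(4K)$. By (11), $\sum_j\chi(g_j,\delta_j)\le G+CD$, and (10) follows. ∎

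## 6. Convergence of the NR multipliers method

We first show that the residual is nonincreasing up to a constant factor.

**Theorem 1.** *Let $\psi\in\Psi$, and let A and B hold. Then for all $N\ge s\ge1$*

$$a_N+\sum_{j=s}^N\varepsilon_j^2\le Ca_s,\tag{15}$$

*where $C$ depends only on $\psi$.*

*Proof.* By (3) we may assume $N>s$. Take $P$ and $\Lambda$ from Lemma 4, and put $H=a_{s+1}+\dots+a_{s+\Lambda}$. From (3) we have $\|\lambda^s-\lambda^{s+\Lambda}\|^2\le\Lambda KH$. Then (5) and (6) give $H\le Ka_s+K\sqrt{\Lambda a_sH}$, and so

$$H\le3K^2\Lambda a_s.\tag{16}$$

Next we freeze the sequence outside $[s,N]$. For $j\in\mathbb Z$ let $\tilde\lambda^j=\lambda^{\min\{\max\{j,s\},N\}}$. Let $\tilde g^j,\tilde\delta^j,\tilde a_j$ equal $g^j,\delta^j,a_j$ for $s<j\le N$, and zero otherwise. Each coordinate of $(\tilde\lambda,\tilde g)$ is a path.

For every $j>s$ and every $\ell$,

$$(P_\ell\tilde a)_j\le\langle\tilde g^j,(P_\ell\tilde\delta)^j\rangle.$$

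Indeed, for $j\le N$ this is (5) for the indices $j$ and $\min\{j+\ell,N\}$. For $j>N$ both sides vanish. Since $P$ preserves sums,

$$\sum_j\langle\tilde g^j,\tilde\delta^j-(P\tilde\delta)^j\rangle\le\sum_j\tilde a_j-\sum_{j>s}(P\tilde a)_j=\sum_{j\le s}(P\tilde a)_j\le H.$$

Now add the inequalities (10) for the $m$ coordinates. Because $(P\tilde\delta)^N=0$, inequality (9) shows that the terms $D$ add up to at least $\|\delta^N\|^2/2$. Therefore

$$\|\delta^N\|^2+\sum_{j=s+1}^N\sum_{i=1}^m\chi(g_i^j,\delta_i^j)\le CH.$$

Lemma 1d), (3) and (16) give (15). ∎

The next lemma controls one step by the distance to a dual solution.

**Lemma 5.** *If P4 holds, then $\Delta_s+\|\delta^s\|^2\le C\|\lambda^{s-1}-\lambda^*\|^2$ for all $s\ge1$ and $\lambda^*\in L^*$.*

*Proof.* Fix $i$ and write $g=g_i^s$, $\delta=\delta_i^s$, $\lambda=\lambda_i^{s-1}$, $z=\lambda-\lambda_i^*$. By (4) it is enough to prove

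$$g(z-\delta)+\frac{\delta^2}{2K}\le Cz^2.$$

If $|\delta|\ge2|z|$, then $g(z-\delta)\le-g\delta/2\le-\delta^2/(2K)$.

Let $|\delta|<2|z|$, so that only $g(z-\delta)$ needs a bound. If $g\le\lambda$, then $g(z-\delta)\le|g||z|\le2Kz^2$. If $g>\lambda$, then P4 and Lemma 1b) give

$$g(z-\delta)\le g\lambda_i^s=\lambda^2\,\frac g\lambda\,\psi'\Big(\frac g\lambda\Big)\le C\delta^2\le Cz^2.\qquad∎$$

**Theorem 2.** *Let $\psi\in\Psi$, and let A and B hold. Take any $k>0$, $\lambda^0\in\mathbb R^m_{++}$ and $\lambda^*\in L^*$, and put*

$$R^2=\|\lambda^1-\lambda^*\|^2+k\big(f^*-d(\lambda^1)\big).$$

*The following statements hold, with $C$ depending only on $\psi$.*

1) *For every $s\ge2$ we have $\|\lambda^s-\lambda^*\|\le CR$ and*

$$v_s\le\frac{CR}{ks},\qquad d_s+|f(x^s)-f^*|\le\frac{CR\,(R+\|\lambda^*\|)}{ks},\qquad f^*-d(\lambda^s)\le\frac{CR^2}{ks}.\tag{17}$$

2) *Each left side in (17) is $o(s^{-1})$ as $s\to\infty$.*

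3) *If P4 holds, in particular for the extrapolated LS transformation, then $R\le C\|\lambda^0-\lambda^*\|$. Thus (17) holds with $\|\lambda^0-\lambda^*\|$ in place of $R$.*

*Proof.* Let $\rho_s=\|\lambda^s-\lambda^*\|$. In the bound (4) for $\Delta_s$ write $g^s=\delta^s+(g^s-\delta^s)$. We have $2\langle\delta^s,\lambda^s-\lambda^*\rangle\le\rho_{s-1}^2-\rho_s^2$. For a coordinate with $g_i^s\ge\delta_i^s$, Lemma 1c) gives

$$(g_i^s-\delta_i^s)(\lambda_i^s-\lambda_i^*)\le(g_i^s-\delta_i^s)\lambda_i^s\le Kg_i^s\delta_i^s.$$

The other coordinates contribute at most $\varepsilon_s\rho_s$ in total. Hence

$$\rho_s^2+2\Delta_s\le\rho_{s-1}^2+2Ka_s+2\varepsilon_s\rho_s.\tag{18}$$

Fix $N\ge2$, and put $M=\max_{1\le s\le N}\rho_s$ and $Z=\sum_{s=1}^N\Delta_s$. By (4),

$$\sum_{s\ge2}a_s\le\Delta_1\le R^2,\qquad\sum_{s=2}^N(s-1)a_s\le Z.\tag{19}$$

Multiplying (15) by $s-1$ and summing over $2\le s\le N$, we get $\sum_{j=2}^Nj(j-1)\varepsilon_j^2\le CZ$.

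Let $n_0\ge1$ be an integer. We apply the Cauchy-Schwarz inequality separately to the indices $j\le n_0$, using (3) and (19), and to the indices $j>n_0$, using the last estimate. This gives

$$\sum_{j=2}^N\varepsilon_j\le\sqrt{Kn_0}\,R+\sqrt{CZ/n_0}.$$

Sum (18) from $s=2$ to an index where $M$ is attained, and also from $s=2$ to $N$. We obtain

$$M^2+Z\le C_1R^2+C_1M\big(\sqrt{n_0}\,R+\sqrt{Z/n_0}\big),$$

where $C_1$ depends only on $\psi$. Choose $n_0=\lceil C_1^2\rceil$. Then $C_1M\sqrt{Z/n_0}\le(M^2+Z)/2$. Hence $M^2+Z\le CR^2+CMR$, and so $M^2+Z\le CR^2$. As $N$ is arbitrary,

$$\sup_{s\ge1}\rho_s^2+\sum_{j\ge1}\Delta_j+\sum_{j\ge2}(j-1)a_j\le CR^2.\tag{20}$$

For $1\le j\le s$ we have $\Delta_s\le\Delta_j$ and, by Theorem 1, $a_s\le Ca_j$. Using the indices $s/2<j\le s$, we find for $s\ge2$

$$s\Delta_s+s^2a_s\le C\sum_{j>s/2}\big(\Delta_j+(j-1)a_j\big).$$

By (20) the right side is at most $CR^2$ and tends to zero. Statements 1) and 2) now follow from (7) and $\|\lambda^s\|\le\|\lambda^*\|+CR$.

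Statement 3) follows from Lemma 5 with $s=1$. ∎

*Remark 1.* The qualitative conclusions of [14, Theorem 2] follow. By (17), the continuity of $f$ and $c$, and the upper semicontinuity of $d$, all primal and dual limit points are optimal. The dual sequence is bounded, so $\rho(\lambda^s,L^*)\to0$. If $X^*$ is bounded, so is the set $\{x: f(x)\le f^*+1,\ c_i(x)\ge-1\ \forall i\}$, which has the same recession cone. In that case $\rho(x^s,X^*)\to0$.

## 7. Rate of convergence

We first show that Theorem 2 gives the right order. Both examples below have $n=m=1$, $c(x)=x$, $\lambda^0=1$, $X^*=\{0\}$ and $L^*=\{2\}$. Both satisfy Slater's condition.

**Proposition 1.** *Let $\psi\in\Psi$ and $k>0$.*

1) *For each $s\ge1$ there is a convex quadratic $f$ such that $v_j$, $d_j$, $|f(x^j)-f^*|$ and $f^*-d(\lambda^j)$ are all at least $(Cks)^{-1}$ for $1\le j\le s$.*

2) *For each $\beta>1$ there is a convex $f\in C^1$ such that $\liminf_{s\to\infty}s^\beta v_s>0$.*

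*Proof.* In both examples $f'(x)-2$ has the sign of $x$, and $\lambda^j=f'(x^j)$. Put $y_j=2-\lambda^j$. By Lemma 1a), $y_{j-1}-y_j=-\delta^j$ has the sign of $-x^j$, which is the sign of $y_j$. Since $y_0=1$, induction gives

$$0<y_j<y_{j-1}\le1,\qquad x^j=-v_j,\qquad y_{j-1}-y_j\le Kkv_j.$$

1) Take $f(x)=2x+\alpha x^2/2$ with $\alpha=Kks$. Then $v_j=y_j/\alpha$, so $y_j\ge(1+1/s)^{-j}\ge1/3$ for $j\le s$. It remains to note that

$$d_j\ge v_j,\qquad|f(x^j)-f^*|=(2-y_j/2)v_j,\qquad f^*-d(\lambda^j)=y_j^2/(2\alpha).$$

2) Let $p=\beta/(\beta-1)$ and $f(x)=2x+\frac p{p+1}|x|^{1+1/p}$. Then $v_j=y_j^p$, and by convexity

$$y_j^{1-p}-y_{j-1}^{1-p}\le(p-1)y_j^{-p}(y_{j-1}-y_j)\le(p-1)Kk.$$

Hence $v_s\ge\big(1+(p-1)Kks\big)^{-\beta}$. ∎

The second example has unbounded curvature at the solution. The next theorem shows that this is necessary for a sublinear rate on a fixed problem. Its proof follows a route that is familiar for the Quadratic Augmented Lagrangian, from quadratic growth of the dual function to linear decrease of the residuals (see [5]).

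We use Hoffman's lemma [9]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant, depending on the system, times the violation of the system.

**Theorem 3.** *Let $\psi\in\Psi$, let A and B hold, and let $f$ and all $c_i$ have Lipschitz gradients near some $x^*\in X^*$. Fix $\lambda^0\in\mathbb R^m_{++}$.*

1) *For every $k>0$ there is $q\in(0,1)$ such that*

$$f^*-d(\lambda^{s+1})\le q\big(f^*-d(\lambda^s)\big),\qquad s\ge1.$$

*Moreover, $v_s$, $d_s$, $|f(x^s)-f^*|$ and $\rho(\lambda^s,L^*)$ are $\mathcal O(q^{s/2})$.*

2) *Suppose also that $\psi'(t)=\mathcal O(\exp(-\beta t))$ as $t\to\infty$ for some $\beta>0$, as in the LS and exponential cases. Then there are $c_0$ and $k_0$, depending on $\psi$, the problem and $\lambda^0$, such that*

$$\rho(\lambda^s,L^*)\le c_0\,\frac{\ln k}k\,\rho(\lambda^{s-1},L^*),\qquad k\ge k_0,\ s\ge1.$$

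*Proof.* Let $Y\subset\mathbb R^m_+$ be bounded, and write $y(\lambda)=\nabla_xL(x^*,\lambda)$. The Lipschitz assumption provides $t>0$ such that, for all $\lambda\in Y$,

$$d(\lambda)\le L\big(x^*-ty(\lambda),\lambda\big)\le f^*-\langle\lambda,c(x^*)\rangle-\tfrac t2\|y(\lambda)\|^2.$$

The set $L^*$ is described by the linear system $\lambda\ge0$, $y(\lambda)=0$, $\langle\lambda,c(x^*)\rangle=0$. The function $\langle\lambda,c(x^*)\rangle$ is nonnegative and bounded on $Y$. Hence Hoffman's lemma gives $\gamma>0$ with

$$f^*-d(\lambda)\ge\gamma\,\rho(\lambda,L^*)^2,\qquad\lambda\in Y.\tag{21}$$

By Theorem 2 we can take $Y$ to contain the dual sequence. Put $r_s=\rho(\lambda^s,L^*)$.

1) From (4), (6) and (21),

$$\Delta_s\le Ka_s+\sqrt{Ka_s}\,r_s\le Ka_s+\sqrt{Ka_s\Delta_s/(k\gamma)}.$$

Thus $\Delta_s\le Qa_s\le Q(\Delta_{s-1}-\Delta_s)$ for $s\ge2$, where $Q=2K+K/(k\gamma)$. Take $q=Q/(Q+1)$. The remaining estimates follow from $a_s\le\Delta_{s-1}$, (7) and (21).

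2) Now P4 holds. By Theorem 2, $Y$ and $\gamma$ can be chosen independently of $k$. Let $T\ge1$ and $\omega(T)=\sup_{t\ge T}t\psi'(t)$.

By Lemma 1b), a coordinate with $g_i^s\le T\lambda_i^{s-1}$ satisfies $|g_i^s|\le KT|\delta_i^s|$. Every other coordinate satisfies

$$0<g_i^s\lambda_i^s\le\omega(T)(\lambda_i^{s-1})^2\le K^2\omega(T)(\delta_i^s)^2.$$

Apply (4) with $\lambda^*$ equal to the projection of $\lambda^s$ on $L^*$. We obtain

$$k\gamma r_s^2\le\Delta_s\le KT\|\delta^s\|\,r_s+K^2\omega(T)\|\delta^s\|^2.$$

Lemma 5 gives $\|\delta^s\|\le Cr_{s-1}$. Solving the quadratic inequality, we find

$$r_s\le C\left(\frac T{k\gamma}+\sqrt{\frac{\omega(T)}{k\gamma}}\right)r_{s-1}.$$

For $T=2\beta^{-1}\ln k$ we have $\omega(T)=\mathcal O(k^{-1})$, which completes the proof. ∎

*Remark 2.* Under the standard second order conditions, [14, Theorem 4] gives the ratio $c_0/k$. In Theorem 3 the logarithm cannot be removed. For $\min\{x^2/2\mid x\ge0\}$ we have $L^*=\{0\}$ and $\lambda^s=x^s$, so the ratio $r=\lambda^s/\lambda^{s-1}$ solves $r=\psi'(kr)$. For the LS transformation this reads $r(1+\exp(kr))=2$, and $r\sim k^{-1}\ln k$ as $k\to\infty$.

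## 8. Extension to transformations without extrapolation

The original exponential method of [19] and the three modified barrier transformations do not satisfy P3. Their derivatives are convex, however, and this yields an exactly monotone residual.

In this section $\psi$ is concave and continuously differentiable on $(t_0,\infty)$, where $-\infty\le t_0<0$. The minimum in (1) is taken over the open set on which $\mathcal L(\cdot,\lambda^s)$ is defined. The proofs of (4) and of the last inequality in (7) are unchanged.

**Theorem 4.** *Let $\psi$ satisfy P1 and P2, and let $\psi'$ be convex. Assume A, B and Slater's condition, and let $\lambda^*\in L^*$. Then statements 1) and 2) of Theorem 2 hold with*

$$R^2=\max\big\{\|\lambda-\lambda^*\|^2:\ \lambda\ge0,\ d(\lambda)\ge d(\lambda^1)\big\}+k\big(f^*-d(\lambda^1)\big).$$

*Proof.* Slater's condition makes the level set compact, so $R$ is finite. The function $p=1-\psi'$ is concave and nondecreasing, with $p(0)=0$ and $p'(0)=1$. Put $\theta=p(1)\in(0,1)$ and

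$$W(\lambda,g)=\lambda g-\lambda^2\psi(g/\lambda)=\int_0^g\lambda\,p(t/\lambda)\,dt,\qquad V_s=\sum_{i=1}^mW(\lambda_i^s,g_i^s).$$

By concavity, the integrand is nondecreasing in $\lambda$. A multiplier decreases when $g_i^s>0$ and increases when $g_i^s<0$. Hence $W(\lambda_i^s,g_i^s)$ is defined, and

$$W(\lambda_i^s,g_i^s)\le W(\lambda_i^{s-1},g_i^s)\le g_i^s\delta_i^s.$$

In particular $V_s\le a_s$. Since $x^{s+1}$ minimizes $\mathcal L(\cdot,\lambda^s)$ and $x^s$ minimizes $L(\cdot,\lambda^s)$, we also have

$$V_{s+1}\le\sum_iW(\lambda_i^s,g_i^{s+1})=k\big[\mathcal L(x^{s+1},\lambda^s)-L(x^{s+1},\lambda^s)\big]\le k\big[\mathcal L(x^s,\lambda^s)-L(x^s,\lambda^s)\big]=V_s.$$

So $U_s=2V_s/\theta$ is nonincreasing. Summing (4) over the steps $s+1,\dots,2s$ gives

$$U_{2s}\le\frac{2\Delta_s}{\theta s}.\tag{22}$$

We have $p(t)\le t$ for all $t$, and $p(t)\ge\theta\min\{t,1\}$ for $t\ge0$. Therefore $W(\lambda,g)\ge\theta g^2/2$ for $g\le\lambda$, and $W(\lambda,g)\ge\theta\lambda g/2$ for $g\ge\lambda$. Let $r_s=\rho(\lambda^s,L^*)\le R$. Splitting the coordinates according to whether $g_i^s\le\lambda_i^s$, as in Lemma 2, we get

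$$kv_s\le\sqrt{U_s},\qquad kd_s\le U_s+\sqrt{U_s}\,\|\lambda^s\|,\qquad\Delta_s\le U_s+\sqrt{U_s}\,r_s.\tag{23}$$

For $y_s=s\Delta_s$, inequalities (22) and (23) yield

$$y_{2s}\le\frac4\theta\Delta_s+2r_{2s}\sqrt{\frac{2y_s}\theta}\le\frac{y_s}2+\frac4\theta\big(\Delta_s+r_{2s}^2\big).$$

By induction, $y_{2^\nu}\le16R^2/\theta$ for all $\nu\ge0$. Hence $\Delta_s\to0$, and compactness of the level set gives $r_s\to0$. The same recursion then shows that $y_{2^\nu}\to0$.

Finally, let $2^{\nu+1}\le s<2^{\nu+2}$. Monotonicity and (22) give $s\Delta_s\le4y_{2^\nu}$ and $s^2U_s\le32\,y_{2^\nu}/\theta$. The theorem follows from (23) and the last inequality in (7). ∎

## 9. Concluding remarks

For $\psi\in\Psi$ satisfying P4, the last iterate of the NR method obeys the same worst-case bounds as that of the Quadratic Augmented Lagrangian, up to a constant that depends only on $\psi$. The constant produced by Lemma 4 is large, and we have not tried to optimize it. For moderate $s$, the explicit best-iterate bounds of [14] may therefore be numerically smaller.

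Our estimates concern feasibility, complementarity, the objective and the multipliers. They do not assert convergence of the whole sequence $\{x^s\}$ when the primal solution is not unique. That question remains open here, as do versions of Theorem 1 for inexact minimization and for variable $k$.
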